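# The Limit Laws of Order-Preserving Estimators of a Conditional Quantile

Claude

*Autonomous unpublished manuscript*

Call an estimator of a conditional quantile order-preserving if raising a response never lowers it. We consider such estimators, linear or not, at a fixed point of $\mathbb R^d$ under local Hölder conditions. We determine all their laws of the iterated logarithm at the rate $(\log\log n/n)^{2/(d+4)}$ whose limits are continuous functions of the noise level and of the gradient and Hessian of the quantile surface. The criterion is monotonicity in the Hessian together with one determinant inequality. As a consequence, this rate can be beaten on all solutions of a second-order equation exactly when the equation is elliptic in a weak sense. The same criterion holds for independent errors with a known regular density, with the noise level given by the antitonic information. For $d=1$ and a fixed noise level and slope, we also determine the normal limits whose mean is continuous in the curvature.

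## 1. INTRODUCTION

Suppose that $(X_i,Y_i)$, $i\ge1$, are independent copies of a vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with law $P$. Fix $0<p<1$ and write
$$m(y\mid x)=P(Y\le y\mid X=x),\qquad \xi(x)=\inf\{y:m(y\mid x)\ge p\}.$$
The quantity to be estimated is $\xi=\xi(0)$.

For $d=1$, kernel estimators of $\xi$ were studied by Bhattacharya and Gangopadhyay [3] and by Mehra, Rao, and Upadrasta [17]. Following Parzen [19], Xiang [20] proposed
$$\hat\xi_n=\frac1{a_n}\int \hat m_n^{-1}(u)\,w\Big(\frac{u-p}{a_n}\Big)du,\qquad 
\hat m_n(y)=\frac{\sum_{i\le n}K(X_i/h_n)I(Y_i\le y)}{\sum_{i\le n}K(X_i/h_n)}. \tag{1.1}$$
For a kernel $K$ of order $m\ge2$, he obtained a normal limit at the rate $n^{-m/(2m+1)}$ and a law of the iterated logarithm (LIL).

In [20], $\hat m_n$ is said to be nondecreasing. This is guaranteed only if $K\ge0$, and hence only for $m=2$. Rearrangement [4] restores monotonicity in $y$. However, nonnegative $K$ and $w$ give (1.1) a further property, which is the subject of this paper. A sequence of real Borel functions $T_n=T_n(X_1,Y_1,\dots,X_n,Y_n)$ is *order-preserving* if
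$$y_i\le y_i'\ \text{ for all } i\quad\Longrightarrow\quad T_n(x_1,y_1,\dots,x_n,y_n)\le T_n(x_1,y_1',\dots,x_n,y_n'). \tag{1.2}$$
Other examples are isotonic quantiles [18] and, by the formula of Ghoshal and Chatterjee [11], the extreme solutions of quantile total variation denoising. We ask how far the two theorems of [20] can be improved while (1.2) is kept, and we answer with necessary and sufficient conditions on the limits.

The closest statistical work is that of Hall and Müller [13]. They note that a linear smoother preserves order exactly when its weights are nonnegative, and they study the resulting conflict with bias reduction. Second-order saturation of positive linear operators is classical [15], as is the optimality of the Epanechnikov kernel among nonnegative kernels [6]. For related minimax properties see Fan [7] and Fan and Hall [8]. In the absence of noise, Alvarez, Guichard, Lions, and Morel [1] connect nonlinear order-preserving filters with degenerate elliptic operators. None of these results identifies the limit laws available to a general order-preserving estimator at a fixed $P$.

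Our proofs use several older ideas. The constants come from a one-sided version of the optimal recovery problems of Korostelev [14] and Donoho [5]. Averaging over a location parameter follows Bahadur [2], and iterated logarithm lower bounds in testing go back to Farrell [9]. The estimator we construct is modelled on McShane's extension formula [16]. The antitonic information, with its associated score and log-concave density, is due to Feng, Kao, Xu, and Samworth [10].

The theorems and their consequences are stated in Section 2 and proved in Section 3.

## 2. MAIN RESULTS

Let $\mathcal P$ consist of the laws for which $X$ has a density $g$ near $0$ and, for some $\alpha>0$ depending on $P$, as $(x,t)\to0$,
$$g(x)=\gamma+O(|x|^\alpha),\qquad \gamma>0, \tag{2.1}$$
$$\xi(x)=\xi+v^\top x+\tfrac12x^\top Hx+O(|x|^{2+\alpha}), \tag{2.2}$$
$$m(\xi(x)+t\mid x)=p+t\{f_0+O(|x|^\alpha+|t|^\alpha)\},\qquad f_0>0. \tag{2.3}$$
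Here $H$ belongs to the space $\mathbb S^d$ of symmetric matrices. The *type* of $P$ is
$$\tau=(\sigma,v,H),\qquad \sigma^2=\frac{p(1-p)}{\gamma f_0^2},\quad \sigma>0. \tag{2.4}$$

We begin with normal limits.

**Theorem 2.1.** *Let $d=1$ and fix $\sigma$ and $v$. Let $\Delta$ be a continuous function and $s$ a positive function on $\mathbb R$. There is an order-preserving estimator with*
$$n^{2/5}(T_n-\xi)\to N(\Delta(H),s^2(H))\quad\text{in law}$$
*for every $H$ and every $P\in\mathcal P$ of type $(\sigma,v,H)$ if and only if, for some $b>0$,*
$$s^2(H)\equiv\frac{3\sigma^2}{5b}\qquad\text{and}\qquad \Delta(H)-\frac{b^2H}{10}\ \text{ is nondecreasing}.$$

*Remark 2.1.* When $v=0$, the limit in [20] for the Epanechnikov kernel with bandwidth $bn^{-1/5}$ is $N(b^2H/10,\,3\sigma^2/(5b))$. Every limit in Theorem 2.1 with $\Delta(0)=0$ therefore has the variance of one of these and, at each $H$, at least its absolute bias. In particular, the variance cannot adapt to the curvature, as it does with a plug-in bandwidth.

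Now let $d$ be arbitrary and put
$$\ell_n=\log\log n,\qquad h_n=(\ell_n/n)^{1/(d+4)},\qquad r_n=h_n^2 .$$
Write $\tau_1\preceq\tau_2$ if the two types have the same $\sigma$ and the same $v$, and $H_2-H_1$ is positive semidefinite. With $\Omega_d$ the volume of the unit ball, define for positive semidefinite $D$
$$\omega_\sigma(D)=C_d\,(\sigma^4\det D)^{1/(d+4)},\qquad C_d=\Big\{\frac{(d+2)(d+4)}{2^{d/2}\Omega_d}\Big\}^{2/(d+4)}. \tag{2.5}$$
The next theorem is our main result.

**Theorem 2.2.** *Let $\Theta\subset(0,\infty)\times\mathbb R^d\times\mathbb S^d$ be a countable union of compact sets, and let $L,U:\Theta\to\mathbb R$ be continuous.*

*(a) There is an order-preserving estimator such that, for every $P\in\mathcal P$ with type $\tau\in\Theta$,*
$$L(\tau)\le\liminf_{n\to\infty}\frac{T_n-\xi}{r_n},\qquad \limsup_{n\to\infty}\frac{T_n-\xi}{r_n}\le U(\tau)\qquad\text{a.s.}, \tag{2.6}$$
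*if and only if*
$$U(\tau_2)-L(\tau_1)\ge\omega_\sigma(H_2-H_1)\qquad\text{for all }\tau_1\preceq\tau_2\text{ in }\Theta. \tag{2.7}$$

*(b) There is such an estimator with equality in both parts of (2.6) if and only if (2.7) holds and $L$ and $U$ are nondecreasing for $\preceq$.*

*Remark 2.2.* The necessity assertions do not use continuity of $L$ and $U$. Their proof uses only quadratic surfaces with a smooth design density and a smooth error density. Thus no amount of smoothness allows an order-preserving estimator to reach the rates of [20] for $m>2$. The estimator constructed for sufficiency depends on $\Theta$, $L$, and $U$, but it does not know the type of $P$. It is meant as an existence proof rather than a practical procedure.

*Remark 2.3.* For $d=1$ and $v=0$, the LIL of [20] with the Epanechnikov kernel and bandwidth $bh_n$ has the limits
$$b^2H/10\pm\sigma\{6/(5b)\}^{1/2}.$$
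They give equality in (2.7) whenever $H_2-H_1=\sqrt{30}\,\sigma b^{-5/2}$. Hence neither limit can be improved at even one value of $H$ without worsening the other limit elsewhere.

**Corollary 2.1.** *Let $\mathcal E\subset\mathbb R^d\times\mathbb S^d$ be closed. Some order-preserving estimator satisfies $T_n-\xi=o(r_n)$ a.s. for all $P\in\mathcal P$ with $(v,H)\in\mathcal E$ if and only if $\mathcal E$ contains no two points $(v,H_1)$, $(v,H_2)$ with $H_2-H_1$ positive definite.*

This condition is a weak form of ellipticity of the equation $(\nabla\xi,\nabla^2\xi)\in\mathcal E$. It holds for the Laplace equation, the minimal surface equation, and the convex branch of the Monge–Ampère equation $\det H=1$. It fails for the wave equation $H_{11}=H_{22}$.

For $d=1$, the best absolute error constant in Remark 2.3, with $b$ chosen from knowledge of $\sigma$ and $H$, is
$$E(\sigma,H)=\inf_{b>0}\big[b^2|H|/10+\sigma\{6/(5b)\}^{1/2}\big].$$

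**Corollary 2.2.** *Let $d=1$. Some order-preserving estimator satisfies $\limsup|T_n-\xi|/r_n\le C\,E(\sigma,H)$ a.s. for all $P\in\mathcal P$ if and only if $C\ge2^{4/5}$.*

The estimator (1.1) averages over a shrinking range of quantile levels. When the error law is known, all levels can be used, and our last theorem measures the gain. Let $F$ be a distribution function with $F(0)=p$ and a positive Lipschitz density $f$ on $\mathbb R$. Put $J=f\circ F^{-1}$, with $J(0)=J(1)=0$, and let $\hat J$ be its least concave majorant. Assume that
$$i^*=\int_0^1\hat J'(u)^2\,du<\infty. \tag{2.8}$$
Let $\mathcal P_F$ consist of the laws satisfying (2.1) and (2.2) for which $Y-\xi(X)$ is independent of $X$ and has distribution function $F$.

**Theorem 2.3.** *For every such $F$, Theorem 2.2 holds with $\mathcal P_F$ in place of $\mathcal P$ and with $\sigma^2=1/(\gamma i^*)$ in (2.4).*

*Remark 2.4.* The number $i^*$ is the antitonic information of [10], where it gives the best efficiency of convex $M$-estimators in linear regression. Theorem 2.3 shows that in the present problem it governs all order-preserving estimators. It lies between $f(0)^2/\{p(1-p)\}$ and the Fisher information. It equals the latter for log-concave $f$ and is strictly smaller for the Cauchy law [10].

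## 3. PROOFS OF THE THEOREMS

The lower bounds rest on coupling two samples so that one lies below the other. The upper bounds use a max–min of local $M$-estimators. We first prove four lemmas.

Throughout, $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$, $\Phi$ is the standard normal distribution function, and
$$\pi_\tau(x)=v^\top x+\tfrac12x^\top Hx .$$
For positive definite $A$, let $K_A$ be the probability density proportional to $(1-z^\top Az)_+$, and put
$$b_A(D)=\frac12\int z^\top Dz\,K_A(z)\,dz=\frac{\operatorname{tr}(A^{-1}D)}{2(d+4)}.$$
For positive definite $D$ and $\delta>0$, let $\phi_\delta(z)=(\delta-\frac12z^\top Dz)_+$. Integration in polar coordinates gives
$$\|\phi_\delta\|^2=8\sigma^2\{\delta/\omega_\sigma(D)\}^{(d+4)/2}. \tag{3.1}$$
If $A=D/(2\delta)$, then $K_A$ is proportional to $\phi_\delta$, so
$$\delta-b_A(D)=\int K_A\phi_\delta=\|K_A\|\,\|\phi_\delta\|. \tag{3.2}$$

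**Lemma 3.1.** *Let $\theta\in\{0,1\}$ and $D\in\mathbb S^d$. The infimum of $b_A(D)+\sqrt8\,\theta\sigma\|K_A\|$ over rational positive definite $A$ is at most $\theta\omega_\sigma(D)$ if $D$ is positive semidefinite, and is $-\infty$ otherwise.*

*Proof.* By continuity we may drop rationality. For $\theta=0$ the first assertion follows by taking $A=tI$ with $t\to\infty$. For $\theta=1$ and positive definite $D$, use (3.1) and (3.2) with $\delta=\omega_\sigma(D)$. For singular $D$, use $b_A(D)\le b_A(D+tI)$ and let $t\downarrow0$.

If $e^\top De<0$, take $A^{-1}=I+tee^\top$ with $t\to\infty$. Then $b_A(D)\to-\infty$ while $\|K_A\|$ stays bounded. ∎

In the next two lemmas, $F$ is as in Theorem 2.3, $X$ satisfies (2.1), $\varepsilon\sim F$ is independent of $X$, and $\sigma_F^2=1/(\gamma i^*)$. Define
$$S(y)=\int_0^y\frac{f(t)}{\hat J(F(t))}\,dt,\qquad Z=S(\varepsilon).$$
Then $0<S'\le1$. The density of $Z$ at $S(y)$ is $\hat J(F(y))$. It tends to zero at the ends of its support, and its logarithmic derivative is $\hat J'(F(y))$. Hence it is absolutely continuous on $\mathbb R$ with Fisher information $i^*$. If $f$ is log-concave, then $\hat J=J$ and $Z=\varepsilon$.

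**Lemma 3.2.** *Let $h,r\to0$ along a sequence, with $N$ varying and $\phi_\delta$ fixed. Put*
$$t_i=r\phi_\delta(X_i/h),\qquad \mu_N^2=Nh^dr^2\|\phi_\delta\|^2/\sigma_F^2 .$$
*Let $Q$ and $Q'$ be the laws of $(X_i,Z_i)_{i\le N}$ and $(X_i,Z_i+t_i)_{i\le N}$, and let $\Pi=\int dQ\wedge dQ'$.*

*(i) If $\mu_N\to\mu<\infty$, then $\log(dQ'/dQ)\to N(-\mu^2/2,\mu^2)$ under $Q$, and $\Pi\to2\Phi(-\mu/2)$.*

*(ii) If $\mu_N\to\infty$, then $\Pi\ge\exp\{-(\frac18+o(1))\mu_N^2\}$.*

*(iii) Two samples $(X_i,\varepsilon_i)_{i\le N}$ and $(X_i',\varepsilon_i')_{i\le N}$ from the law of $(X,\varepsilon)$ can be coupled so that, with probability at least $\Pi$,*
$$X_i'=X_i\quad\text{and}\quad\varepsilon_i'+t_i\le\varepsilon_i\qquad\text{for all }i. \tag{3.3}$$

*Proof.* (i) We use local asymptotic normality for a location family with finite Fisher information $i^*$ (see [12, Chap. VI]). For constants with $\max|t_i|\to0$ and $i^*\sum t_i^2\to\mu^2$, it states that the log-likelihood ratio of $(Z_i+t_i)$ against $(Z_i)$ tends in law, under the latter, to $N(-\mu^2/2,\mu^2)$.

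Here $0\le t_i\le\delta r$. The mean of $i^*\sum t_i^2$ tends to $\mu^2$ and its variance is $O(r^2)$. Conditioning on the $X_i$ gives the first claim. The second follows from $\Pi=E_Q\min(1,dQ'/dQ)$.

(ii) Fix $\mu>0$ and divide the indices into $\lceil\mu_N^2/\mu^2\rceil$ groups whose sizes differ by at most one. Part (i) applies to each group with limit $\mu$. A minimum of two products of nonnegative numbers is at least the product of the minima. Therefore
$$\liminf\mu_N^{-2}\log\Pi\ge\mu^{-2}\log\{2\Phi(-\mu/2)\}.$$
The right side tends to $-1/8$ as $\mu\to\infty$.

(iii) A maximal coupling of $Q$ and $Q'$ gives $X_i'=X_i$ and $S(\varepsilon_i')+t_i=S(\varepsilon_i)$ for all $i$ with probability $\Pi$. Since $0<S'\le1$, this implies (3.3). ∎

Given $v$, $H_1$, and $H_2$, let $T_n^{(j)}(a)$ be the estimator computed from the pairs
$$\big(X_i,\ a+v^\top X_i+\tfrac12X_i^\top H_jX_i+\varepsilon_i\big),\qquad i\le n. \tag{3.4}$$

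**Lemma 3.3.** *Let $T_n$ be order-preserving, let $D=H_2-H_1$ be positive definite, and let $L,U$ be real numbers. Suppose that, for all $a$ in a bounded Borel set of positive measure,*
$$\liminf\frac{T_n^{(1)}(a)-a}{r_n}\ge L,\qquad\limsup\frac{T_n^{(2)}(a)-a}{r_n}\le U\qquad\text{a.s.}$$
*Then $U-L\ge\omega_{\sigma_F}(D)$.*

*Proof.* Suppose not. Choose $\delta>0$ with $U-L<\delta<\omega_{\sigma_F}(D)$, and then $t$ with $U<t<L+\delta$. By (3.1),
$$c_0=\|\phi_\delta\|^2/(8\sigma_F^2)<1 .$$
Choose $q>1$ with $qc_0<1$ and put $n_k=\lceil\exp(k^q)\rceil$.

Let $a$ be uniform on the given set and independent of the sample. Almost surely, only finitely many of the events
$$E_k^{(1)}=\{T_{n_k}^{(1)}(a)\le a+(t-\delta)r_{n_k}\},\qquad E_k^{(2)}=\{T_{n_k}^{(2)}(a)>a+tr_{n_k}\}$$
occur. Write $\zeta=(X_i,\varepsilon_i)_{i\le n_{k-1}}$. Let $\alpha_k^{(j)}(a,\zeta)$ be the conditional probability of $E_k^{(j)}$ given $(a,\zeta)$, defined for all values of its arguments by integrating out the remaining pairs. Put $\alpha_k=\alpha_k^{(1)}+\alpha_k^{(2)}$.

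By Lévy's conditional Borel–Cantelli lemma, $\sum\alpha_k<\infty$ a.s. For $G=\{\sum\alpha_k\le C\}$ we have
$$\sum_kk^{-1}P(G\cap\{\alpha_k>1/k\})\le C.$$
Hence $\liminf P(\alpha_k>1/k)\le P(G^c)$. Letting $C\to\infty$ gives
$$\liminf_{k\to\infty}P(\alpha_k>1/k)=0. \tag{3.5}$$

Now fix $k$ and take $h=h_{n_k}$ and $r=r_{n_k}$. Apply Lemma 3.2(iii) independently to two blocks of indices.

- For $i\le n_{k-1}$ we have $\mu_N^2=O(\ell_{n_k}n_{k-1}/n_k)\to0$. The coupled blocks $\zeta,\zeta'$ thus satisfy (3.3) with probability $1-o(1)$.
- For $n_{k-1}<i\le n_k$ we have $\mu_N^2\sim8c_0q\log k$. Here (3.3) holds with probability at least $k^{-qc_0+o(1)}$, which exceeds $3/k$ for large $k$.

Since $\delta r-\frac12x^\top Dx\le r\phi_\delta(x/h)$, condition (1.2) applies when (3.3) holds in both blocks. It shows that $T^{(1)}_{n_k}(a+\delta r)$, computed from the primed sample, is at most $T^{(2)}_{n_k}(a)$, computed from the unprimed one. So either $E_k^{(1)}$ occurs for $a+\delta r$ and the primed sample, or $E_k^{(2)}$ occurs for $a$ and the unprimed sample. Integrating out the second block, we get
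$$\alpha_k^{(1)}(a+\delta r,\zeta')+\alpha_k^{(2)}(a,\zeta)\ge3/k$$
with probability $1-o(1)$.

By continuity of translation in $L^1$, the laws of $(a+\delta r,\zeta')$ and $(a,\zeta)$ differ by $o(1)$ in total variation. Hence $2P(\alpha_k>1/k)\ge1-o(1)$, which contradicts (3.5). ∎

To pass from $\mathcal P_F$ to $\mathcal P$ we need nearly least favorable errors. The density
$$p(1-p)\exp\{-y(p-I(y<0))\}$$
is log-concave, with $p$th quantile $0$ and Fisher information $p(1-p)$. Convolve it with a normal density of small variance and recenter so that $F(0)=p$. The resulting $f$ is smooth, positive, Lipschitz, and log-concave, with $i^*\le p(1-p)$. Moreover, $f(0)\to p(1-p)$ as the variance tends to zero.

Given $\sigma$, take $X$ normal with $\gamma=p(1-p)/\{\sigma^2f(0)^2\}$. The laws (3.4) then lie in $\mathcal P$ and have types $(\sigma,v,H_j)$, and
$$\sigma_F\ge\sigma f(0)/\{p(1-p)\}\longrightarrow\sigma. \tag{3.6}$$

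We turn to the ingredients of the constructions. For a probability density $K$, a function $\pi$, and a bounded nondecreasing $\psi$ taking both signs, let
$$\Sigma_n(y)=\sum_{i\le n}K(X_i/h_n)\,\psi(Y_i-\pi(X_i)-y),\qquad M_n(K,\psi,\pi)=\sup\{y:\Sigma_n(y)>0\}.$$
Set $M_n=0$ if all the weights vanish. Then $M_n$ is order-preserving. When some weight is positive, $M_n$ is translation equivariant, $\Sigma_n(y)>0$ implies $M_n\ge y$, and $\Sigma_n(y)\le0$ implies $M_n\le y$.

Put $\eta_n=r_n\log n$. In the model $\mathcal P$ we use the quantile scores
$$\psi_n^j(t)=p+j\eta_n-I(t\le0),\qquad j=0,\pm1.$$
In the model $\mathcal P_F$ we use $\psi_n^F$, obtained by truncating $-\hat J'\circ F$ at $\pm\ell_n$ and subtracting its mean under $F$.

Below, $c>0$ may depend on $P$ and change from line to line. For large $n$ each of these scores $\psi_n$ is bounded by $2\ell_n$. Uniformly in $|x|\le h_n\ell_n$ and $|t|\le r_n\log^2n$, it satisfies
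$$\begin{aligned}E[\psi_n(Y-\xi(X)-t)\mid X=x]&=\lambda_n(u_n-t)+O(r_nn^{-c}),\\ E[\psi_n^2(Y-\xi(X)-t)\mid X=x]&=\nu_n+O(n^{-c}).\end{aligned} \tag{3.7}$$
For $\psi_n^j$ this follows from (2.3), with $\lambda_n=f_0$, $u_n=j\eta_n/f_0$, and $\nu_n=p(1-p)$.

For $\psi_n^F$ it follows from monotonicity, the Lipschitz condition on $f$, and the identity
$$E\psi_n^F(\varepsilon-t)=-\int\{F(y+t)-F(y)\}\,d\psi_n^F(y).$$
In this case $u_n=0$, $\nu_n=E\psi_n^F(\varepsilon)^2\to i^*$, and $\lambda_n=\int f\,d\psi_n^F$. The measure $\Lambda=-d\hat J'$ is carried by $\{J=\hat J\}$. By monotone convergence and Hoeffding's covariance identity,
$$\lambda_n\to\int J\,d\Lambda=\int\hat J\,d\Lambda=\iint(u\wedge t-ut)\,\Lambda(du)\Lambda(dt)=i^*.$$

Put $\sigma_n^2=\nu_n/(\gamma\lambda_n^2)$. In either model, $\sigma_n/\sigma$ tends to $1$ and does not depend on $P$.

Call a probability density *$n$-regular* if it is bounded by $\ell_n$ and supported in $\{|z|\le\ell_n\}$. Let $\mathcal Q_n$ consist of the polynomials $\chi(z)=\beta^\top z+\frac12z^\top Gz$ with all entries of $\beta$ and $G$ in $[-\ell_n,\ell_n]$. For $n$-regular $K$, $\chi\in\mathcal Q_n$, and $|s|\le\ell_n$, take
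$$\pi=\pi_\tau+r_n\chi(\cdot/h_n),\qquad y=\xi+u_n+r_n\Big(s-\int K\chi\Big), \tag{3.8}$$
where $\tau$ is the type of $P$. By (2.2), for $z$ in the support of $K$,
$$y+\pi(h_nz)-\xi(h_nz)=u_n+r_n\Big\{\chi(z)-\int K\chi+s+O(n^{-c})\Big\}.$$
It follows from (2.1) and (3.7) that a summand $W$ of $\Sigma_n(y)$ satisfies, uniformly,
$$|W|\le2\ell_n^2,\quad EW=-\gamma\lambda_nh_n^dr_n\{s+O(n^{-c})\},\quad EW^2=\gamma\nu_nh_n^d\|K\|^2\{1+O(n^{-c})\}. \tag{3.9}$$
This calculation is equally valid for $h_n=n^{-1/(d+4)}$ and $r_n=h_n^2$.

**Lemma 3.4.** *Let $\mathcal K_n$ be a nonrandom set of at most $\ell_n$ $n$-regular densities. Let $n$ run through $N_k=\lfloor\exp(k/\log k)\rfloor$, and put $\theta_n=1+\ell_n^{-1/4}$. For each score above and $\pi$ as in (3.8), almost surely, uniformly in $K\in\mathcal K_n$ and $\chi\in\mathcal Q_n$,*
$$\Big|M_n(K,\psi_n,\pi)-\xi-u_n+r_n\int K\chi\Big|\le r_n\{\sqrt2\,\theta_n\sigma_n\|K\|+o(1)\}.$$
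*If $k$ is restricted to powers of $2$, the same holds with $\theta_n=\ell_n^{-1/4}$. In both cases, eventually every $K\in\mathcal K_n$ gives some observation positive weight.*

*Proof.* Take $s=\pm\sqrt2\,\theta_n\sigma_n\|K\|$ in (3.8). We have $(\Omega_d\ell_n^d)^{-1}\le\|K\|^2\le\ell_n$ and $nh_n^dr_n^2=\ell_n$. By (3.9) and Bernstein's inequality, the probability that $\Sigma_n(y)$ fails to have the strict sign of $-s$ is at most
$$\exp\Big\{-\frac{n(EW)^2}{2EW^2+3\ell_n^2|EW|}\Big\}=\exp\{-\theta_n^2\ell_n+o(1)\}.$$

Restrict the coefficients of $\chi$ to a grid of mesh $\ell_n^{-3}$. The total failure probability is then $O(\ell_n^C\exp(-\theta_n^2\ell_n))$ for some $C$. Since
$$\ell_{N_k}=\log k-\log\log k+o(1),$$
this is summable in each of the two cases. The Borel–Cantelli lemma gives the assertions on the grid.

Rounding to the grid changes $\chi$ by $O(1/\ell_n)$ on $\{|z|\le\ell_n\}$. By monotonicity and equivariance, it changes $M_n$ by $O(r_n/\ell_n)$. ∎

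**Proof of Theorem 2.1.** In this proof only, $h_n=n^{-1/5}$ and $r_n=n^{-2/5}$.

*Necessity.* Take $D=H_2-H_1>0$ and the laws used in (3.6), for which $Z=\varepsilon$. Write $\Delta_j=\Delta(H_j)$ and $s_j=s(H_j)$. Fix $\delta>0$ and $t\in\mathbb R$. For every $a$,
$$G_n(a):=P\{T_n^{(1)}(a)>a+(t-\delta)r_n\}\to\Phi\big((\Delta_1+\delta-t)/s_1\big).$$

Add $r_n\phi_\delta(X_i/h_n)$ to the responses (3.4) with $j=2$. By (1.2), the probability that $T_n>a+tr_n$ for this modified sample is at least $G_n(a+\delta r_n)$. Without the modification, that probability tends to $\Phi((\Delta_2-t)/s_2)$. Lemma 3.2(i) and the Neyman–Pearson lemma therefore give
$$\limsup G_n(a+\delta r_n)\le\Phi\big((\Delta_2-t)/s_2+\|\phi_\delta\|/\sigma_F\big).$$

Integrate over $a\in[0,1]$. The shift by $\delta r_n$ changes the integral by $O(r_n)$. Fatou's lemma and (3.6) yield
$$\frac{\Delta_1+\delta-t}{s_1}\le\frac{\Delta_2-t}{s_2}+\frac{\|\phi_\delta\|}{\sigma}.$$
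Since $t$ is arbitrary, $s_1=s_2$.

Let $K^{(b)}$ be the Epanechnikov density on $[-b,b]$, so that $\|K^{(b)}\|^2=3/(5b)$. Choose $b$ so that the constant value of $s$ is $\sigma\|K^{(b)}\|$, and take $\delta=Db^2/2$. By (3.2),
$$\Delta_2-\Delta_1\ge\delta-\|K^{(b)}\|\,\|\phi_\delta\|=b^2D/10 .$$

*Sufficiency.* Let $M^{(b)}=M_n(K^{(b)},\psi_n^0,\pi)$ with $\pi(x)=vx$. This is (3.8) with $\chi(z)=-Hz^2/2$. From (3.9), Lindeberg's theorem and Chebyshev's inequality give, respectively,
$$\frac{M^{(b)}-\xi}{r_n}\to N\Big(\frac{b^2H}{10},\frac{3\sigma^2}{5b}\Big),\qquad \frac{M^{(\ell_n)}-\xi}{r_n}=\frac{\ell_n^2H}{10}+O_P(1).$$

Choose nondecreasing functions $V_n$, with Lipschitz constants at most $\ell_n^2/10$, that converge locally uniformly to $\Delta(H)-b^2H/10$. Put
$$T_n=M^{(b)}+r_nV_n\Big(\frac{10(M^{(\ell_n)}-M^{(b)})}{r_n\ell_n^2}\Big).$$
This is nondecreasing in both $M^{(b)}$ and $M^{(\ell_n)}$, so it is order-preserving. The argument of $V_n$ tends to $H$ in probability, which gives the required limit. ∎

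**Proof of Theorems 2.2 and 2.3.** *Necessity.* Let $\tau_1\preceq\tau_2$ and $D=H_2-H_1$. Realize both types by laws of the form (3.4). In $\mathcal P_F$ take $\gamma=1/(\sigma^2i^*)$, and in $\mathcal P$ take the laws used in (3.6).

With common errors, (1.2) gives $T_n^{(1)}(a)\le T_n^{(2)}(a)$. This proves the monotonicity in (b). It also gives $L(\tau_1)\le U(\tau_2)$, which is (2.7) for singular $D$. For positive definite $D$, (2.7) follows from Lemma 3.3, combined with (3.6) in the model $\mathcal P$.

*Sufficiency.* It is enough to define $T_n$ for $n=N_k$ with $k$ large. We then use $T_{N_k}$ for all $N_k\le n<N_{k+1}$, which preserves the limits because $N_{k+1}/N_k\to1$. The construction has three steps.

*Step 1: Building blocks.* Enumerate the densities $K_A$ with rational $A$, together with the $2d$ uniform densities on the cubes $\pm(d+1)e_l+[-1,1]^d$, where $e_l$ are the coordinate vectors. Let $\mathcal K_n$ contain those among the first $\lfloor\ell_n\rfloor$ that are $n$-regular. Each listed density belongs to $\mathcal K_n$ for all large $n$.

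Put
$$\hat\gamma_n=\frac{1+\#\{i\le n:|X_i|\le h_n\}}{n\Omega_dh_n^d}.$$
This does not involve the responses. By (2.1) and Bernstein's inequality, $\hat\gamma_n=\gamma+O(n^{-c})$ a.s.

For a candidate type $\tau'=(\sigma',v',H')$ define, in the model $\mathcal P$,
$$B_n(K,\tau')=\min_{j=\pm1}\Big[M_n(K,\psi_n^j,\pi_{\tau'})-j\eta_n\sigma'\Big\{\frac{\hat\gamma_n}{p(1-p)}\Big\}^{1/2}\Big],$$
and in the model $\mathcal P_F$,
$$B_n(K,\tau')=M_n(K,\psi_n^F,\pi_{\tau'})-\eta_n\big|(\hat\gamma_ni^*)^{-1/2}-\sigma'\big|.$$
Both are order-preserving and continuous in $\tau'$.

If $\tau$ is the true type, then $\pi_{\tau'}=\pi_\tau+r_n\chi(\cdot/h_n)$ with
$$\chi(z)=(v'-v)^\top z/h_n+\tfrac12z^\top(H'-H)z .$$
Put $\rho_n=\sqrt2\,\theta_n\sigma_n/\sigma$, which does not depend on $P$. Lemma 3.4 shows that, almost surely,
$$\Big|B_n(K,\tau')-\xi+\kappa\eta_n|\sigma-\sigma'|+r_n\int K\chi\Big|\le r_n\{\rho_n\sigma\|K\|+o(1)\}, \tag{3.10}$$
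uniformly over $K\in\mathcal K_n$ and all $\tau'$ with $\sigma'\le\ell_n$ and $\chi\in\mathcal Q_n$. Here $\kappa=\{\gamma/(p(1-p))\}^{1/2}$ in $\mathcal P$, and $\kappa=1$ in $\mathcal P_F$.

*Step 2: The estimator.* For (a), use the first row of the following table for every $k$. For (b), use the row indicated by $k$. The number $\theta$ is the limit of $\theta_n$ along that row.

| $k$ | $V$ | $\bar V$ | $\theta_n$ | $\theta$ |
|---|---|---|---|---|
| not a power of $2$ | $L$ | $U$ | $1+\ell_n^{-1/4}$ | $1$ |
| $2^j$, $j$ even | $L$ | $L$ | $\ell_n^{-1/4}$ | $0$ |
| $2^j$, $j$ odd | $U$ | $U$ | $\ell_n^{-1/4}$ | $0$ |

In each row that is used, the hypotheses give
$$V(\tau')+\theta\,\omega_\sigma(H-H')\le\bar V(\tau)\qquad\text{for }\tau'\preceq\tau\text{ in }\Theta. \tag{3.11}$$

Write $\Theta$ as the union of increasing compact sets $\Theta_R$. Consider the nonrandom function
$$\begin{aligned}\Gamma_n(\tau,\tau')={}&V(\tau')-\bar V(\tau)-\ell_n(|\sigma-\sigma'|+|v-v'|)\\&+\min_{K_A\in\mathcal K_n}\{b_A(H-H')+\rho_n(\sigma+\sigma')\|K_A\|\}.\end{aligned}$$
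We claim that $\limsup_n\sup_{\Theta_R\times\Theta_R}\Gamma_n\le0$ for each fixed $R$.

By compactness, it suffices to consider a sequence of pairs converging to some $(\tau,\tau')$ along one row of the table. If $(\sigma,v)\ne(\sigma',v')$, the values of $\Gamma_n$ tend to $-\infty$. Otherwise, for every rational $A$, their upper limit is at most
$$V(\tau')-\bar V(\tau)+b_A(H-H')+\sqrt8\,\theta\sigma\|K_A\|.$$
Lemma 3.1 and (3.11) prove the claim.

We can therefore choose nonrandom $R_n\to\infty$, independent of $P$, so slowly that
$$\limsup_n\ \sup_{\Theta_{R_n}\times\Theta_{R_n}}\Gamma_n\le0 \tag{3.12}$$
and that $\sigma'$, $|L|$, $|U|$, and the entries of $H'$ are bounded by $\ell_n^{1/2}$ on $\Theta_{R_n}$. Define
$$T_n=\max_{\tau'\in\Theta_{R_n}}\ \min_{K\in\mathcal K_n}\Big[B_n(K,\tau')+r_n\{\rho_n\sigma'\|K\|+V(\tau')\}\Big]. \tag{3.13}$$
This is finite and Borel, by continuity in $\tau'$. It is order-preserving because maxima and minima preserve (1.2).

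*Step 3: The limits.* Fix $P$ of type $\tau\in\Theta$ and work on the event where (3.10) holds. Eventually $\tau\in\Theta_{R_n}$, and the candidate $\tau'=\tau$ gives
$$T_n\ge\xi+r_n\{V(\tau)-o(1)\}. \tag{3.14}$$

For the upper bound, first consider candidates with $|v'-v|_\infty\le\ell_nh_n$. Then $\chi\in\mathcal Q_n$, $\ell_n|v'-v|=o(1)$, and, by symmetry of $K_A$, $\int K_A\chi=b_A(H'-H)$. Also $\kappa\eta_n\ge r_n\ell_n$ for large $n$. By (3.10) and (3.12), the minimum in (3.13) is uniformly at most
$$\xi+r_n\{\bar V(\tau)+\Gamma_n(\tau,\tau')+o(1)\}\le\xi+r_n\{\bar V(\tau)+o(1)\}.$$

Next let $|v'-v|_\infty>\ell_nh_n$. On one of the $2d$ cubes we have $(v'-v)^\top z\ge|v'-v|_\infty$, and hence $\chi\ge\ell_n-O(\ell_n^{1/2})$. Let $K$ be the uniform density on that cube. Monotonicity and equivariance, followed by (3.10), give
$$B_n(K,\tau')\le B_n(K,(\sigma',v,H))-r_n\{\ell_n-O(\ell_n^{1/2})\}\le\xi-r_n\{\ell_n-O(\ell_n^{1/2})\}.$$
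The remaining terms in (3.13) are $O(r_n\ell_n^{1/2})$ for this $K$. By (3.14), such candidates eventually do not attain the maximum.

We have shown that, almost surely,
$$V(\tau)-o(1)\le\frac{T_n-\xi}{r_n}\le\bar V(\tau)+o(1).$$
The first row of the table gives (2.6). In (b), the other two rows give subsequences converging to $L(\tau)$ and $U(\tau)$. Since $L\le U$ by (2.7), both limits are exact. ∎

**Proof of the corollaries.** For Corollary 2.1, apply Theorem 2.2(a) with $\Theta=(0,\infty)\times\mathcal E$ and $L=U=0$.

For Corollary 2.2, minimization in $b$ gives $E(\sigma,H)=2^{-4/5}\omega_\sigma(|H|)$. With $U=-L=CE$, condition (2.7) becomes
$$2^{-4/5}C\,(|H_1|^{1/5}+|H_2|^{1/5})\ge|H_2-H_1|^{1/5}\qquad\text{for all }H_1,H_2 .$$
Taking $H_1=0$ shows that $C\ge2^{4/5}$ is necessary. Subadditivity of $|x|^{1/5}$ shows that it is sufficient. ∎

## REFERENCES

1. Alvarez, L., Guichard, F., Lions, P.-L., and Morel, J.-M. (1993). Axioms and fundamental equations of image processing. *Arch. Rational Mech. Anal.* **123** 199–257.
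2. Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Ann. Math. Statist.* **35** 1545–1552.
3. Bhattacharya, P. K., and Gangopadhyay, A. K. (1990). Kernel and nearest-neighbor estimation of a conditional quantile. *Ann. Statist.* **18** 1400–1415.
4. Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* **78** 1093–1125.
5. Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.
6. Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14** 153–158.
7. Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. *Ann. Statist.* **21** 196–216.
8. Fan, J., and Hall, P. (1994). On curve estimation by minimizing mean absolute deviation and its implications. *Ann. Statist.* **22** 867–885.
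9. Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.
10. Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
11. Ghoshal, D., and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.
12. Hájek, J., and Šidák, Z. (1967). *Theory of Rank Tests.* Academic Press, New York.
13. Hall, P., and Müller, H.-G. (2003). Order-preserving nonparametric regression, with applications to conditional distribution and quantile function estimation. *J. Amer. Statist. Assoc.* **98** 598–608.
14. Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.
15. Korovkin, P. P. (1960). *Linear Operators and Approximation Theory.* Hindustan, Delhi.
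16. McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* **40** 837–842.
17. Mehra, K. L., Rao, M. S., and Upadrasta, S. P. (1991). A smooth conditional quantile estimator and related applications of conditional empirical processes. *J. Multivariate Anal.* **37** 151–179.
18. Mösching, A., and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Statist.* **14** 24–49.
19. Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* **74** 105–121.
20. Xiang, X. (1996). A kernel estimator of a conditional quantile. *J. Multivariate Anal.* **59** 206–216.
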